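# Individually Fair $k$-Clustering when Outliers Do Not Count as Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In individually fair clustering with outliers, fair radii have so far been computed on the whole dataset. A discarded point therefore still counts as a neighbour, and it can still dictate where a center is placed. We ask what happens when the radii are computed on the inliers alone, so that they depend on the solution.

We show that a single greedy ordering of the data gives fixed radii that simulate the radii of every possible inlier set, up to constant factors. This yields a polynomial-time algorithm that uses at most $k$ centers, discards exactly $m$ points and is $O(\alpha)$-fair on its own inliers. Its cost is within $15+\varepsilon$ of the best $\alpha$-fair solution for $k$-median, and within $225+\varepsilon$ for $k$-means. For fixed $k$ we obtain the fairness factor $2\alpha+1$, and we prove that every factor below $2\alpha$ is NP-hard to achieve already for $k=4$. For general $k$, the hardness extends to every factor below $2\alpha\min\{\alpha+1,3\}$.

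## 1 Introduction

Individual fairness, as defined by Jung, Kannan and Lutz [9], entitles each of $n$ points to a center within its *fair radius*, the distance to its $\lceil n/k\rceil$-th nearest neighbour. This entitlement is computed from the data, and data often contain erroneous records. Clustering with outliers [2] deals with such records by allowing $m$ points to be discarded.

Maity, Das and Dasgupta [14] combined the two ideas for $k$-median and $k$-means. In their model an outlier pays no cost and is owed no center, but it still counts towards the fair radius of every other point. If the outliers really are errors, it is natural to ask for a clustering that is fair on the cleaned dataset instead:

> *Can we choose $m$ outliers and $k$ centers so that the clustering is fair for the radii of the remaining points, at a cost comparable to the best such choice?*

The two models can be arbitrarily far apart. On the line, place five points at $0$, five at $1$, one at $-2$, and two at each of $\pm\Lambda$ for a large $\Lambda$. Let $k=3$ and $m=1$, so that a fair ball holds five points both before and after the deletion. The cost is the sum of the $p$-th powers of the distances.

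With radii computed on all the data, the points at $0$ and $1$ have radius zero. Any finite fairness factor then forces centers at both places, and the cost is at least $(\Lambda-2)^p$. If we instead delete a point at $1$ and recompute the radii, the centers $0,\pm\Lambda$ are exactly fair and cost $4+2^p$. Choosing the outliers first does not work either: the optimal clustering without fairness discards $-2$, which leaves both zero radii in place.

Without outliers, bicriteria approximations were given in [13, 16, 17]. In particular, Vakilian and Yalçıner [17] find a $3\alpha$-fair solution whose cost is within a constant of the best $\alpha$-fair one. With outliers, the LP method of [14] has no bound on the number of discarded points, and the bound for the local search of [15] exceeds $m$. For the $k$-center objective, Han et al. [8] lower the neighbour count to $\lceil (n-m)/k\rceil$ but still count outliers as neighbours, and Bajpai et al. [1] allow arbitrary given radii. All of these works fix the radii in advance. To our knowledge, radii that depend on the choice of outliers have not been analysed.

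Our contributions are the following.

1. We reduce inlier radii to fixed radii (Theorem 2). The fixed radii do not depend on the centers, the outliers, the fairness factor or the objective.
2. We obtain constant-factor approximations for $k$-median and $k$-means with inlier radii that violate neither $k$ nor $m$ (Theorem 1).
3. For given centers, and hence for fixed $k$, we improve the fairness factor to $2\alpha+1$ (Theorem 3).
4. We prove that this factor is optimal up to the additive $1$, and that for general $k$ the factor $3\alpha$ of [17] is unattainable unless P = NP (Theorem 4).

### 1.1 Outline of the Paper

Section 2 defines the problem. Sections 3 and 4 present the linear program and the algorithm, and Section 5 analyses them. Section 6 contains the lower bounds, and Section 7 lists what remains open.

## 2 Preliminaries

Let $X$ be a set of $n$ points with a metric $d$, where distinct points may coincide. Let $p=1$ for $k$-median and $p=2$ for $k$-means. Put
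$$N=n-m,\qquad t=\lceil N/k\rceil .$$
We assume $N>k$, since otherwise every inlier can be a center. Thus $t\ge2$. All balls are open: $B(v,s)=\{u\in X:d(u,v)<s\}$.

A *solution* is a pair $(S,I)$ with $\emptyset\ne S\subseteq I\subseteq X$, $|S|\le k$ and $|I|=N$. Its cost is $\sum_{v\in I}d(v,S)^p$. To allow *at most* $m$ outliers, run our algorithms for each $m'\le m$ and keep the cheapest result.

**Definition 1 (Inlier radius).** For $v\in I$, $r_I(v)$ is the $t$-th smallest of the distances $d(v,u)$ with $u\in I$, counting $u=v$. Equivalently,
$$s\le r_I(v)\iff |I\cap B(v,s)|\le t-1. \tag{1}$$

**Definition 2 (Inlier-fair clustering).** A solution is *$\alpha$-inlier-fair* if $d(v,S)\le\alpha\, r_I(v)$ for all $v\in I$. The least cost of such a solution is $\mathrm{OPT}_\alpha$.

Whichever $m$ records are actually corrupt, $\mathrm{OPT}_\alpha$ is at most the $\alpha$-fair optimum of the clean data. We assume that $\alpha\ge1$ and $\mathrm{OPT}_\alpha<\infty$. The latter always holds for $\alpha\ge2$ [9].

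**Definition 3 (Fixed radii).** Given $R:X\to[0,\infty]$, a solution is *$R$-feasible* if $d(v,S)\le R(v)$ for all $v\in I$. The least cost of such a solution is $\mathrm{OPT}(R)$.

## 3 LP Formulation

Our reduction produces an instance with fixed radii $R$. We solve it by strengthening the LP of [14] with the preprocessing of Krishnaswamy, Li and Sandeep [11] and the removal of dense locations of Li and Svensson [12].

Fix constants $\delta\in(0,1/21]$ and $\eta>0$. A *guess* consists of:

- a cost estimate $U=2^jd(u,v)^p$, where $u,v\in X$ and $0\le j\le\lceil\log_2n\rceil$;
- a set $F$ of allowed centers, obtained from $X$ by removing at most $2^p/\eta$ balls of the form $B(u,d(u,v))$;
- a set $S_0\subseteq F$ of at most $1/\eta$ forced centers.

There are polynomially many guesses. For a given guess, put $W=2^p\eta U$.

We next compute a *cap* $\ell(v)$ for each point. Start from $\ell\equiv0$ and go through the positive pairwise distances $s$ in decreasing order. For each $v$ in turn with $\ell(v)=0$ and $R(v)\ge s$, set $\ell(v)=s$ unless some $c\in F\cap B(v,\delta s)$ satisfies
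$$\bigl(1+|\{u\in B(c,\delta s):\ell(u)\ge s\}|\bigr)\,s^p>W. \tag{2}$$

The LP has variables in $[0,1]$. The variable $y_u$ opens $u\in F$, $x_{vu}$ assigns $v\in X$ to $u$, and $z_v$ discards $v$.

$$
\begin{aligned}
\min\ & \textstyle\sum_{v,u}d(v,u)^px_{vu} && &&\text{(LP)}\\
&\textstyle\sum_uy_u\le k,\quad \sum_vz_v\le m && &&\text{(LP1)}\\
&\textstyle\sum_ux_{vu}=1-z_v,\quad x_{vu}\le y_u && \text{for all } v,u &&\text{(LP2)}\\
&x_{vu}=0 && \text{if } d(v,u)>(1+2\delta)\ell(v) &&\text{(LP3)}\\
&y_u=1 && \text{for } u\in S_0 &&\text{(LP4)}\\
&\textstyle\sum_vd(v,u)^px_{vu}\le Wy_u && \text{for } u\in F\setminus S_0 &&\text{(LP5)}\\
&x_{vu}=0 && \text{if } u\in F\setminus S_0 \text{ and } d(v,u)^p>W &&\text{(LP6)}
\end{aligned}
$$

## 4 Proposed Algorithm

Algorithm 1 never evaluates an inlier radius. It works with the radii $\rho$ computed by Algorithm 2.

**Algorithm 1: InlierFair**

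1. Compute $\rho$ by StaticRadii, and set $R=(2\alpha+1)\rho$.
2. For every guess, compute $\ell$. If (LP) is feasible, apply IterRound to an optimal solution.
3. Return the cheapest solution found.

**Algorithm 2: StaticRadii**

1. Set $P=\emptyset$. For $v\notin P$, let $g_P(v)$ denote the $(t-1)$-st smallest distance from $v$ to a point of $P$, or $\infty$ if $|P|<t-1$.
2. While $P\ne X$, choose $v\notin P$ maximizing $g_P(v)$, set $\rho(v)=g_P(v)$, and add $v$ to $P$.

For $t=2$ this is the farthest-first traversal of Gonzalez [7]. Related greedy rules are used for fault-tolerant $k$-center [3, 10]. Nearby points can receive very different radii: among many coincident points, all but the first $t-1$ get radius zero. This reflects the fact that a location without a center can keep at most $t-1$ inliers.

IterRound is the iterative rounding of [11]. We include its analysis because we need a distance bound for each individual point.

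The rounding works with weighted copies of the points of $F$. Let $\hat d$ be $d$ rounded up to an integer power of two, with zero left unchanged. Each $v\in X$ has a set $G_v$ of copies and a level $L_v$, and it is either *partial* or *full*. The *load* of a copy $i$ is $\sum_{v:i\in G_v}d(v,i)^p$. We also maintain disjoint sets of copies called *anchors*, each with a level. Write $y(G)=\sum_{i\in G}y_i$ and
$$\phi_v=\sum_{i\in G_v}\hat d(v,i)^py_i+(1-y(G_v))L_v^p,\qquad w_v=\begin{cases}1&v\text{ full},\\ y(G_v)&v\text{ partial}.\end{cases}$$
The auxiliary program, over weights $y_i\in[0,1]$, is
$$\min\sum_v\phi_v\quad\text{s.t.}\quad \sum_iy_i\le k,\quad y(A)=1\ \text{for each anchor }A,\quad \sum_vw_v\ge N,\quad y(G_v)\le1\ \text{for each }v. \tag{AUX}$$

**Algorithm 3: IterRound**

1. For each $u$ with $y_u>0$, create one copy of weight $y_u$. For each $v$ in turn, put into $G_v$ the currently least loaded copies of $u$, of total weight $x_{vu}$. Cut one copy in two if necessary; both parts keep its earlier memberships.
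2. Make every $v$ partial, with $L_v=0$. For each $u\in S_0$, make the set of its copies an anchor of level $0$.
3. Compute an optimal vertex $y$ of (AUX). If some $v$ has $y(G_v)=1$, do the following and repeat this step.
   - Mark $v$ full, and set $L_v=\max_{i\in G_v}\hat d(v,i)$.
   - If $G_v$ meets no anchor of level at most $L_v$, delete the anchors it meets and record the current set $G_v$ as an anchor of level $L_v$.
   - Replace $G_v$ by $\{i\in G_v:\hat d(v,i)<L_v\}$.
4. Let $S$ be the set of points having a copy of positive weight. If $|S|>k$, there are exactly two fractional copies. Name them $i^+$ and $i^-$ so that $i^+$ lies in at least as many sets $G_v$ of partial points as $i^-$. Remove the point of $i^-$ from $S$.
5. Call $v$ *eligible* if $d(v,S)\le9(1+2\delta)\ell(v)$. Return $S$ and the $N$ eligible points closest to $S$, taking the points of $S$ first.

## 5 Approximation Guarantees

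**Theorem 1.** *For every fixed $\varepsilon>0$ there are $\delta$ and $\eta$ such that Algorithm 1 runs in polynomial time and returns a $((36+\varepsilon)\alpha+19)$-inlier-fair solution of cost at most*
$$\bigl((10+5/\alpha)^p+\varepsilon\bigr)\,\mathrm{OPT}_\alpha\ \le\ (15^p+\varepsilon)\,\mathrm{OPT}_\alpha .$$

The main step is the following reduction.

**Theorem 2.** *The radii $\rho$ of Algorithm 2 satisfy the following for all $\alpha\ge1$ and $\beta>0$.*

*(a) Every $\beta\rho$-feasible solution is $(2\beta+1)$-inlier-fair.*

*(b) For every $\alpha$-inlier-fair solution $(S,I)$ there is an injection $f:I\to X$, fixing $S$, such that $(S,f(I))$ is $(2\alpha+1)\rho$-feasible and*
$$d(f(v),S)\le\Bigl(1+\frac1{2\alpha}\Bigr)d(v,S)\qquad\text{for all }v\in I.$$

Part (b) keeps the centers and compares distances point by point. It therefore applies to every monotone symmetric norm of the distances, and under any additional constraint on $S$.

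The proof uses an exchange lemma, modelled on the reassignment in [11, Theorem 3.3].

**Lemma 1.** *Let $M\subseteq I\subseteq X$. Suppose each $v\in M$ has a number $s(v)>0$ and a set $C(v)\subseteq B(v,s(v))$ with $|C(v)|\ge|I\cap B(v,2s(v))|$. Then there is an injection $f:I\to X$ that fixes $I\setminus M$ and has $f(v)\in C(v)$ for all $v\in M$.*

*Proof.* Set $f(v)=v$ on $I\setminus M$, and process $M$ in nondecreasing order of $s$. When $v$ is reached, consider any $v'$ whose image is already defined and lies in $C(v)$. Then $d(v',f(v'))<s(v)$, so $v'\in I\cap B(v,2s(v))$. This set also contains $v$, which has no image yet. Hence fewer than $|C(v)|$ points of $C(v)$ are taken, and we can give $v$ a free one. ∎

**Proof of Theorem 2.** Write $D(v)=d(v,S)$.

(a) Let $(S,I)$ be $\beta\rho$-feasible, let $v\in I$, and put $r=r_I(v)$. Take $t$ inliers within distance $r$ of $v$, and let $u$ be the one chosen last by Algorithm 2. The other $t-1$ precede $u$ and lie within distance $2r$ of it, so $\rho(u)\le2r$. Therefore
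$$D(v)\le r+D(u)\le r+\beta\rho(u)\le(2\beta+1)r .$$

(b) Put $s(v)=D(v)/(2\alpha)$ and $M=\{v\in I:\rho(v)<s(v)\}$. Then $s>0$ on $M$, so $M\cap S=\emptyset$.

The values $g_P(v)$ can only decrease as $P$ grows, so $\rho$ is nonincreasing along the order of selection. Fix $v\in M$. The set $P=\{u:\rho(u)\ge s(v)\}$ is a prefix of this order and does not contain $v$. The point chosen right after $P$ maximizes $g_P$ and has radius less than $s(v)$, so $g_P(v)<s(v)$. Thus $C(v)=P\cap B(v,s(v))$ has at least $t-1$ points.

Fairness gives $2s(v)\le r_I(v)$, so $|I\cap B(v,2s(v))|\le t-1$ by (1). Lemma 1 now provides an injection with $d(v,f(v))\le s(v)\le\rho(f(v))$ for all $v\in I$. Consequently
$$D(f(v))\le D(v)+s(v)=(2\alpha+1)s(v)\le(2\alpha+1)\rho(f(v)),$$
which gives both claims. ∎

The next two lemmas analyse the instance with fixed radii.

**Lemma 2.** *(a) For every guess, $\ell\le R$, and for all $c\in F$ and $s>0$,*
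$$|\{v\in B(c,\delta s):\ell(v)\ge s\}|\cdot s^p\le W. \tag{3}$$
*(b) If $\mathrm{OPT}(R)<\infty$, then for some guess with $U\le2\,\mathrm{OPT}(R)$, (LP) has value at most $(1+2\delta)^p\,\mathrm{OPT}(R)$.*

*Proof.* (a) The bound $\ell\le R$ holds by construction. If the set in (3) is nonempty, let $v$ be its last member to receive a cap, say $s'\ge s$. At that moment all other members had caps at least $s'$, and the whole set lies in $B(c,\delta s')$. Since (2) failed for $c$ and $s'$, (3) follows.

(b) Let $(S^*,I^*)$ be an optimal $R$-feasible solution, and write $D(v)=d(v,S^*)$. If $\Delta=\max_{v\in I^*}D(v)$, then $\Delta^p\le\mathrm{OPT}(R)\le n\Delta^p$. So we can choose $U\in[\mathrm{OPT}(R),2\,\mathrm{OPT}(R)]$. Let $S_0$ consist of the centers whose clusters cost more than $\eta U$. There are at most $1/\eta$ of them.

Call $c\in X$ *dense* if $|I^*\cap B(c,D(c)/4)|\,D(c)^p>\eta U$. The inliers in such a ball cost more than $2^{-p}\eta U$ in total. Hence a maximal family of dense points $c'$ with disjoint balls $B(c',D(c')/4)$ has at most $2^p/\eta$ members. Obtain $F$ by removing $B(c',D(c'))$ for each member. Then $S^*\subseteq F$.

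No point of $F$ is dense. Indeed, by maximality, for every dense $c$ there is a member $c'$ with
$$d(c,c')<\frac{D(c)+D(c')}4\le\frac{D(c')}2+\frac{d(c,c')}4,$$
and so $d(c,c')<D(c')$.

Let $M=\{v\in I^*:\ell(v)<D(v)\}$. Fix $v\in M$ and put $s=D(v)\le R(v)$. The point $v$ was refused the cap $s$, so (2) held for some $c\in F\cap B(v,\delta s)$. Thus
$$C(v)=\{u\in B(c,\delta s):\ell(u)\ge s\}$$
lies in $B(v,2\delta s)$ and satisfies $(|C(v)|+1)s^p>W$.

Since $D(c)\ge(1-\delta)s\ge20\delta s$, we have $B(v,4\delta s)\subseteq B(c,D(c)/4)$. As $c$ is not dense and $s\le2D(c)$, it follows that $|I^*\cap B(v,4\delta s)|\,s^p\le W$. Therefore $|I^*\cap B(v,4\delta s)|\le|C(v)|$.

Apply Lemma 1 with $s(v)=2\delta D(v)$. Open $S^*$, assign each $f(v)$ to the center of $v$, and discard the other points. Each assignment has length at most $(1+2\delta)D(v)\le(1+2\delta)\ell(f(v))$. Each cluster with center outside $S_0$ costs at most $(1+2\delta)^p\eta U\le W$. This is a feasible point of (LP) with the required value. ∎

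**Lemma 3.** *If (LP) has value $V$, then IterRound returns in polynomial time a $9(1+2\delta)R$-feasible solution of cost at most $10^pV+KW$, where $K=2+2(1+12/\delta)^p+13^p$.*

*Proof.* **Loads.** Let $u\in F\setminus S_0$. In Step 1, each $v$ adds the same amount to some least loaded copies of $u$, and this amount is at most $W$ by (LP6). By induction, the loads of the copies of $u$ differ by at most $W$. Their weighted average is at most $W$ by (LP5), so each is at most $2W$. Loads do not increase afterwards.

**The loop.** The initial weights are feasible for (AUX), with value at most $2^pV$. An update in Step 3 keeps the current $y$ feasible. It also preserves $\phi_v$: the removed copies have $\hat d(v,i)=L_v$, and their total weight is $1-y(G_v)$ for the new $G_v$. Each update strictly shrinks some $G_v$. So the loop ends after polynomially many rounds, with $\sum_v\phi_v\le2^pV$ and $y(G_v)<1$ for all $v$.

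**The final vertex.** The constraints $y(G_v)\le1$ are now slack. The bounds, the anchors and $\sum_iy_i\le k$ define a face of the independent set polytope of a laminar matroid. Only one further constraint remains, so $y$ is a vertex of this face or lies on one of its edges. The endpoints of such an edge are 0/1 vectors differing in at most two coordinates. Hence at most two copies are fractional.

Suppose more than $k$ points have a copy of positive weight. Then the support consists of $k-1$ copies of weight one and two fractional copies with $y_{i^+}+y_{i^-}\le1$, all belonging to distinct points. Anchors of level $0$ are never deleted, so neither fractional copy belongs to a point of $S_0$. Every final anchor contains a copy of weight one or both fractional copies.

Thus, in all cases, Step 4 ends with $|S|\le k$, and every final anchor contains a copy of a point of $S$.

**Full points.** We claim that every copy in a set that was ever an anchor of level $L$ is within distance $4L$ of $S$. Such a set has diameter at most $2L$, which settles the claim if it survives. Otherwise it was deleted by an intersecting anchor of level at most $L/2$, and induction on the level gives the bound $2L+4(L/2)=4L$.

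Consider the last update of a full point $v$, and let $a=\max_{i\in G_v}d(v,i)$ before the shrinking. Then $a\le L_v\le2a$, and $a\le(1+2\delta)\ell(v)$ by (LP3). The set $G_v$ either became or met an anchor of level at most $L_v$. Hence
$$d(v,S)\le a+4L_v\le\min\{5L_v,\ 9(1+2\delta)\ell(v)\}. \tag{4}$$
In particular, every full point is eligible.

Now suppose that $v$ is any point such that all copies of positive weight in $G_v$ belong to points of $S$. The definition of $\phi_v$, together with (4) if $v$ is full, gives
$$w_v\,d(v,S)^p\le5^p\phi_v. \tag{5}$$

**Cost if Step 4 removes nothing.** Then (5) holds for all $v$, and every $v$ with $w_v>0$ is eligible. Since $0\le w_v\le1$ and $\sum_vw_v\ge N$, there are at least $N$ eligible points. The closest $N$ cost at most $\sum_vw_vd(v,S)^p\le10^pV$.

**Cost if Step 4 removes $i^-$.** No $G_v$ contains a copy of weight one. By the choice of $i^+$, the full points and the partial points with $i^+\in G_v$ therefore number at least $\sum_vw_v\ge N$. All of them are eligible, so it suffices to bound their total cost.

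The partial ones cost at most the load of $i^+$, which is at most $2W$. The full ones with $i^-\notin G_v$ cost at most $10^pV$ by (5). For the full ones with $i^-\in G_v$, put $s=d(i^-,S)/12$.

- If $d(v,i^-)\ge\delta s$, then $d(v,S)\le(1+12/\delta)\,d(v,i^-)$. By the load bound, these points cost at most $2(1+12/\delta)^pW$.
- If $d(v,i^-)<\delta s$, then $11s<d(v,S)<13s$. Since $9(1+2\delta)<10$, (4) gives $\ell(v)\ge s$. By (3), these points cost at most $13^pW$.

Adding the four bounds proves the lemma. ∎

**Proof of Theorem 1.** With $R=(2\alpha+1)\rho$, Theorem 2(b) gives $\mathrm{OPT}(R)\le(1+\frac1{2\alpha})^p\,\mathrm{OPT}_\alpha$. By Lemmas 2 and 3, the output costs at most
$$\bigl(10^p(1+2\delta)^p+2^{p+1}K\eta\bigr)\Bigl(1+\frac1{2\alpha}\Bigr)^p\mathrm{OPT}_\alpha .$$
Whichever guess produced it, the output is $9(1+2\delta)(2\alpha+1)\rho$-feasible. By Theorem 2(a), its fairness factor is at most
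$$18(1+2\delta)(2\alpha+1)+1\le(36+108\delta)\alpha+19 .$$
It remains to choose first $\delta$ and then $\eta$ small enough in terms of $\varepsilon$. ∎

### 5.1 Comment on the fairness factor for given centers

The radii $\rho$ must work for all sets of centers at once. If the centers are known, a much smaller loss is possible.

**Theorem 3.** *Suppose we are given $S$ such that some solution $(S,I^*)$ is $\alpha$-inlier-fair. In polynomial time we can find a $(2\alpha+1)$-inlier-fair solution $(S,I)$ whose cost is at most $(1+\frac1{2\alpha})^p$ times that of any such $(S,I^*)$. Trying all $S$ gives the same guarantee against $\mathrm{OPT}_\alpha$ in time $n^{k+O(1)}$.*

*Proof.* Write $D(v)=d(v,S)$. Join distinct points $u$ and $v$ by an edge if
$$(2\alpha+1)\,d(u,v)<\max\{D(u),D(v)\}.$$
By a theorem of Favaron [5], there is a set $P$ such that every point of $P$ has at most $t-2$ neighbours in $P$, and every other point has at least $t-1$. To find it, start from $P=\emptyset$ and repeatedly add or remove a point that violates its condition. If $e(P)$ is the number of edges inside $P$, each move increases $(2t-3)|P|-2e(P)$ by at least one. So there are at most $2tn$ moves.

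Points with $D(v)=0$ are isolated, so they lie in $P$. Let $I$ consist of the $N$ points of $P$ closest to $S$, taking $S$ first. We show below that $|P|\ge N$. For $v\in I$, the ball $B(v,D(v)/(2\alpha+1))$ contains no points other than $v$ and its neighbours, hence at most $t-1$ inliers. By (1), $(S,I)$ is $(2\alpha+1)$-inlier-fair.

Now let $v\in M=I^*\setminus P$ and put $s(v)=D(v)/(2\alpha)>0$. Every neighbour $u$ of $v$ satisfies $(2\alpha+1)d(u,v)<D(v)+d(u,v)$, that is, $u\in B(v,s(v))$. Let $C(v)$ be the set of neighbours of $v$ in $P$. By (1),
$$|C(v)|\ge t-1\ge|I^*\cap B(v,2s(v))|.$$
Lemma 1 gives an injection $f:I^*\to P$ with $D(f(v))\le(1+\frac1{2\alpha})D(v)$. This proves both $|P|\ge N$ and the cost bound. ∎

## 6 Hardness of Approximation

With fixed radii and fixed $k$, the problem can be solved exactly by trying all $S$ and keeping the $N$ cheapest points whose radii are met. With inlier radii, the choice of outliers is itself hard.

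**Theorem 4.** *Fix a rational $\alpha\ge1$ and a function $c(n)\le2^{\mathrm{poly}(n)}$. Suppose a polynomial-time algorithm returns a $\beta$-inlier-fair solution of cost at most $c(n)\,\mathrm{OPT}_\alpha$ whenever $\mathrm{OPT}_\alpha<\infty$. Unless P = NP:*

*(a) $\beta\ge2\alpha$, even if the algorithm only handles $k=4$;*

*(b) $\beta\ge2\alpha\min\{\alpha+1,3\}$ if it handles all $k$. This bound is $4$ for $\alpha=1$ and $6\alpha$ for $\alpha\ge2$.*

*Proof.* Both reductions use three devices.

- A *remote group* is a set of at least $m+1$ coincident points at distance $\Lambda$ from all other points. Our yes-instances have $\mathrm{OPT}_\alpha\le n(4\alpha)^p$. Take $\Lambda$ larger than all other distances and than $c(n)\,n(4\alpha)^p$. On a yes-instance, the algorithm must then put a center in every remote group.
- A *stack* is a set of coincident points. If it contains no center, it keeps at most $t-1$ inliers, since otherwise their radii are zero.
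- A *blob* is a graph with distance $1$ on edges and $2$ on non-edges, at distance at least $2$ from all other points. An inlier of a blob has radius at least $2$ if it has at most $t-2$ inlier neighbours, and radius $1$ otherwise.

Call a solution *good* if it is $\beta$-inlier-fair and has a center in every remote group. For $\beta$ below the stated bound, we show that yes-instances have $\mathrm{OPT}_\alpha\le n(4\alpha)^p$ and that no-instances have no good solution. Testing whether the output is good then decides an NP-hard problem.

**(a)** Take an instance of Exact Cover by 3-Sets, and add a new element together with the singleton set containing it. We obtain a family $\mathcal W$ on elements $1,\dots,b$, in which element $1$ lies in exactly one set. Every exact cover has the same known size $g$, and we may assume $g\le|\mathcal W|$. Put
$$m=|\mathcal W|-g,\qquad q=b(m+1)+g+4m,\qquad t=q+1 .$$

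Build a blob from one vertex for each set of $\mathcal W$ and two disjoint cliques $K_1$ and $K_2$, of sizes $q-1$ and $q-g+1$. In each clique, reserve $m+1$ *guards* for each element $j$. The guards of $j$ in $K_1$ are adjacent to the sets containing $j$, and those in $K_2$ to the sets not containing $j$. Every set vertex thus has $b(m+1)\le q-1$ neighbours.

Add a stack of $t+m$ points at distance $2\alpha$ from every blob vertex, and three remote groups of total size $t+2-m\ge3(m+1)$. Then $n=4t+m$, so $\lceil N/k\rceil=t$ for $k=4$.

Given an exact cover, discard the other $m$ sets, and put centers in the stack and in the remote groups. Each blob inlier has at most $q-1=t-2$ inlier neighbours and is at distance $2\alpha$ from a center. This solution is $\alpha$-inlier-fair.

Conversely, consider a good solution with $\beta<2\alpha$. The stack keeps at least $t$ inliers, so it contains the fourth center. Hence every blob inlier has at most $q-1$ inlier neighbours. Let $a_1$ and $a_2$ be the numbers of outliers in $K_1$ and $K_2$. Let $T$ be the family of retained sets, and let $T_j$ be the number of them that contain $j$.

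The outlier budget gives $|T|\ge g+a_1+a_2$. Each element keeps a guard in each clique, so
$$T_j\le1+a_1,\qquad |T|-T_j\le g-1+a_2 .$$
Both must therefore be equalities for every $j$. Taking $j=1$ gives $a_1=0$. Thus $T_j=1$ for all $j$, and $T$ is an exact cover.

**(b)** We use two known NP-hard gap problems.

- Given a set system and $\kappa$, distinguish whether some $\kappa$ sets cover all elements or every $\kappa$ sets cover at most two thirds of them [6].
- Given a graph $H$ and $g$, distinguish whether its domination number is at most $g$ or more than $3g$. This follows from the hardness of Set Cover [4] by the standard reduction.

Apply both reductions to the same formula, so that both answers are yes or both are no. Let the system have $a$ elements and $b\ge\kappa$ nonempty sets, with each element in some set. Let $H$ have $h\ge g$ vertices. Put
$$w=ag+1,\quad m=(b-\kappa)w+ag,\quad t=h+m+3,\quad L=2\alpha,\quad \mu=\min\{\alpha,2\}.$$

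For each element, create a blob: a copy of $H$ in which private leaves raise the degree of every vertex of $H$ to exactly $t-1$. For each set, create a stack of $t-1+w$ points. Join distinct stacks at distance $\mu L$, join each stack to every vertex of the blobs of its elements at distance $L$, and take shortest paths. Since $1\le\mu\le2$ and $L\ge2$, no prescribed distance shrinks. Each stack is at distance $(1+\mu)L$ from the blobs of the elements it does not contain.

Let $n_0$ be the number of points so far, and put $k=\kappa+n_0$. Add $n_0$ remote groups of total size $kt+m-n_0\ge n_0(m+1)$. Then $N=kt$.

In the yes case, put centers in the remote groups and in the stacks of $\kappa$ covering sets. Discard $w$ points from every other stack, and a dominating set of $H$ of size $g$ from every blob. Blob inliers now have radius at least $2$ and a center at distance $2\alpha$. Inliers in stacks without a center have radius at least $L$ and a center at distance $\mu L\le\alpha L$. So the solution is $\alpha$-inlier-fair, and every inlier is within $4\alpha$ of a center.

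In the no case, suppose there is a good solution with $\beta<(1+\mu)L=2\alpha\min\{\alpha+1,3\}$. It has at most $\kappa$ centers outside the remote groups. A stack without a center loses at least $w$ points, and $(b-\kappa+1)w>m$. So these centers lie in $\kappa$ distinct stacks, and the blobs contain at most $ag$ outliers in total.

At least $a/3$ blobs are at distance more than $\beta$ from all centers. In such a blob, each inlier vertex of $H$ must have an outlier neighbour. Replacing each outlier leaf by the vertex it is attached to turns the outliers of the blob into a dominating set of $H$. The blob therefore has more than $3g$ outliers. The total exceeds $ag$, a contradiction. ∎

## 7 Conclusion and Future Work

Computing fair radii on the inliers alone can lower the optimum by an unbounded factor, and it makes the problem NP-hard with only four centers. One greedy ordering nevertheless removes the dependence of the radii on the solution at a constant loss. This gives constant-factor approximations that respect both budgets.

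Two gaps remain. For fixed $k\ge4$, we have the fairness factor $2\alpha+1$, against a lower bound of $2\alpha$ proved at $k=4$. For general $k$, our factor $(36+\varepsilon)\alpha+19$ is well above the lower bound. By Theorem 2, any constant-cost algorithm for fixed radii with outliers that stretches the radii by $\gamma$ would give the factor $2\gamma(2\alpha+1)+1$.

## References

1. Bajpai, T., Chakrabarty, D., Chekuri, C., Negahbani, M.: Revisiting priority $k$-center: fairness and outliers. ICALP (2021)
2. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. SODA (2001)
3. Chaudhuri, S., Garg, N., Ravi, R.: The $p$-neighbor $k$-center problem. Inf. Process. Lett. (1998)
4. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. STOC (2014)
5. Favaron, O.: On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence. J. Combin. Theory Ser. B 39, 101–102 (1985)
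6. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM (1998)
7. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. 38, 293–306 (1985)
8. Han, L., Xu, D., Xu, Y., Yang, P.: Approximation algorithms for the individually fair $k$-center with outliers. J. Global Optim. (2022)
9. Jung, C., Kannan, S., Lutz, N.: Service in your neighborhood: fairness in center location. FORC (2020)
10. Khuller, S., Pless, R., Sussmann, Y.J.: Fault tolerant $k$-center problems. Theor. Comput. Sci. 242, 237–245 (2000)
11. Krishnaswamy, R., Li, S., Sandeep, S.: Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC (2018); arXiv:1711.01323
12. Li, S., Svensson, O.: Approximating $k$-median via pseudo-approximation. STOC (2013)
13. Mahabadi, S., Vakilian, A.: Individual fairness for $k$-clustering. ICML (2020)
14. Maity, B., Das, S., Dasgupta, A.: Linear programming based approximation to individually fair $k$-clustering with outliers. arXiv:2412.10923 (2024)
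15. Maity, B., Das, S., Dasgupta, A.: Local search-based individually fair clustering with outliers. arXiv:2510.06130 (2025)
16. Negahbani, M., Chakrabarty, D.: Better algorithms for individually fair $k$-clustering. NeurIPS (2021)
17. Vakilian, A., Yalçıner, M.: Improved approximation algorithms for individually fair clustering. AISTATS (2022)
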